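\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{exmp}{Example}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\ii}{\mathbf i}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Var}{Var}

\title{Exact local laws for the eigenvalues of flipped symmetric Toeplitz matrices generated by random telegraph symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a real even function $f$, the eigenvalues of the flipped Toeplitz matrix $Y_nT_n(f)$ are those of $T_n(f)$ up to signs, and the signs alternate when $f$ is monotone on $[0,\pi]$. We find the joint local law of the eigenvalues and the signs, near a level $\lambda_0$, for non-monotone functions that cross this level at random points. We assume that $f$ is either the indicator of a union of arcs, or smooth with slope $\pm1$ wherever it equals $\lambda_0$. For $k$ independent uniform crossings we obtain the limit as $n\to\infty$ in closed form. If the crossings come from a random telegraph signal with equal end values, the limit is a Pfaffian point process. If the switching rate then tends to infinity, the eigenvalues of each sign become determinantal, with kernel proportional to $\int_0^\infty e^{\ii py}(1+p^2)^{-1}dp$. Eigenvalues carrying opposite signs attract each other logarithmically, and the sign imbalance in a window has logarithmic variance. For these ensembles, therefore, the spectrum of $T_n(f)$ is not Poisson and its even and odd halves are not semi-Poisson. Toeplitz matrices with independent entries are not covered.
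\end{abstract}

\section{Introduction}

Let $T_n(f)$ be the Toeplitz matrix generated by a real even function $f$, and let $Y_n$ be the flip matrix. The eigenvalues of $H_n(f)=Y_nT_n(f)$ are those of $T_n(f)$, each multiplied by a sign. Their global distribution is known \cite{Ferrari,Mazza}, and the signs alternate if $f$ is monotone on $[0,\pi]$ \cite{Trench}. Barbarino, Ekstr\"om, Serra-Capizzano and Vassalos \cite{BESV} (see also \cite{BEGMSV}) treated a wide class of non-monotone $f$. They showed that, for a suitable labelling, $\lambda_j(H_n(f))=(-1)^{j+1}f(\xi_{j,n})$ on an asymptotically uniform grid, and they proposed to use the signs to order the eigenvalues in matrix-less algorithms. Their experiments show sign mismatches at levels that $f$ attains several times. Their theorems do not resolve the scale of one eigenvalue spacing, so a basic question remains. At such a level, how far apart are neighbouring eigenvalues, and which signs do they carry?

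The same question has been studied numerically for real symmetric Toeplitz matrices with independent entries. Hammond and Miller \cite{HM} proposed Poisson spacings. Bogomolny \cite{Bog1} (see also \cite{BG}) found the full spectrum close to Poisson, and each of its two halves close to semi-Poisson, which is the law of every second point of a Poisson process.

We answer the question exactly for two classes of generating functions with random crossing points: indicator functions, and smooth functions with slope $\pm1$ at the crossings. The order $n$ always tends to infinity first. Theorem \ref{th:k} treats $k$ uniform crossings, and Theorem \ref{th:pf} treats the crossings of a telegraph signal with equal end values. When the switching rate tends to infinity, Theorem \ref{th:main} expresses all correlation functions through the single function
\begin{equation}\label{K}
K(y)=S(y)+\ii F(y)=\frac{\mu}{2\pi}\int_0^\infty\frac{e^{\ii py}}{1+p^2}\,dp,\qquad \mu=4q(1-q).
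\end{equation}
Here $S,F$ are real, and $q$ is the limiting fraction of the circle on which $f$ exceeds the level. The resulting laws are neither Poisson nor semi-Poisson. We do not prove that they also govern matrices with independent entries.

The proof has three steps.
\begin{enumerate}
\item The local spectrum and its signs are reduced to a $k\times k$ unitary Cauchy matrix with phases. We use Toeplitz determinants, as Deift, Its and Krasovsky \cite{DIK2} did for symbols with two crossings on the circle. The matrix is the one that Bogomolny \cite{Bog2} obtained for the barrier billiard. He gave a semi-Poisson approximation and noted that its exact correlation functions were unknown.
\item Its eigenvalue density is computed for random nodes. Averaging a Cauchy-like matrix over its nodes is an idea of Bogomolny, Giraud and Schmit \cite{BGS}, who used action-angle maps of integrable systems. We instead evaluate one integral over the unitary group in two ways. This device comes from two-dimensional gauge theory \cite{Witten}; the relevant surface here is a punctured Klein bottle.
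\item The density is written as a product of two Pfaffians, to which a formula of Borodin and Rains \cite{BR} applies.
\end{enumerate}

Section \ref{sec:prel} fixes the notation and gathers the tools. Section \ref{sec:main} states and proves the main results. Section \ref{sec:ex} checks them on examples, and Section \ref{sec:end} lists conclusions and open problems.

\section{Notation and Basic Notions}\label{sec:prel}

We describe in turn the matrices, the generating functions, the point processes, and the auxiliary results.

\subsection{Toeplitz and Flipped Toeplitz Matrices}

We identify $\theta\in\R/2\pi\mathbb Z$ with the point $z=e^{\ii\theta}$ of the unit circle $\T$. We write $T_n(f)=[\hat f_{s-t}]_{s,t=1}^n$ and $D_n(f)=\det T_n(f)$. If $f$ is real and even, then $T_n(f)$ is real symmetric and commutes with $Y_n$. Hence there is an orthonormal basis with
\[
T_n(f)\mathbf v_j=\lambda_j\mathbf v_j,\qquad Y_n\mathbf v_j=\ve_j\mathbf v_j,\qquad \ve_j=\pm1,\qquad j=1,\dots,n.
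\]
The eigenvalues of $H_n(f)$ are $\ve_j\lambda_j$. We say that $\lambda_j$ carries the sign $\ve_j$.

\subsection{Generating Functions}

A \emph{band set of order $k\ge1$} is a union $E=-E$ of $k$ open arcs with disjoint closures, whose endpoints are $\pm\theta_1,\dots,\pm\theta_k$ with $0<\theta_1<\dots<\theta_k<\pi$. The band sets of order $0$ are $\emptyset$ and $\T$. We denote by $a=(a_1,\dots,a_k)\in\T^k$ the initial points of the arcs, oriented counterclockwise. The terminal points are then $\bar a_1,\dots,\bar a_k$.

\begin{definition}
Fix a level $\lambda_0$. A real even function $f$ is \emph{admissible} for $E$ if it is of one of the following two types, each of which comes with a scale $L_n$.
\begin{itemize}
\item[(J)] $f=\chi_E$ and $0<\lambda_0<1$. Here $L_n=\dfrac{\log n}{\pi\lambda_0(1-\lambda_0)}$.
\item[(S)] $f\in C^\infty(\T)$, $\{f>\lambda_0\}=E$, $\{f=\lambda_0\}=\partial E$, and $|f'|=1$ on $\partial E$. Here $L_n=n$.
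\end{itemize}
\end{definition}

Type (J) gives the multiband prolate matrices. Type (S) includes banded matrices for every $E$: take for $f-\lambda_0$ the product of $\pm\prod_j(\cos\theta-\cos\theta_j)$ and a suitable positive cosine polynomial. A random admissible function is always of one fixed type. In case (S) it may involve further randomness besides $E$.

\begin{definition}
A \emph{uniform band set} of order $k$ is obtained by sorting $k$ independent uniform points of $(0,\pi)$ and deciding by a fair coin whether $\theta=0$ belongs to $E$.

Let $\kappa>0$ and $0<q<1$. Consider the two-state Markov process on $[0,\pi]$ that jumps from $0$ to $1$ at rate $2\kappa q$, and from $1$ to $0$ at rate $2\kappa(1-q)$. Start it from a fair coin, and condition it to end in its initial state. The \emph{telegraph band set} is the interior of the set where the even extension of this process equals $1$. Its order is even.
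\end{definition}

\subsection{Local Spectra as Point Processes}

We regard locally finite multisets in $\R\times\{\pm1\}$ as measures, with the vague topology. The local signed spectrum is
\[
\X_n(f)=\{(L_n(\lambda_j-\lambda_0),\ve_j):\ j=1,\dots,n\}.
\]
For $u\in\T^k$ we put, counting multiplicities,
\[
\X(u)=\{(x,\ve):\ \ve e^{-\ii x}\in\{u_1,\dots,u_k\}\}.
\]
The correlation functions $\mathcal R_r$ of a point process are the densities of its factorial moment measures. The process is \emph{determinantal} if $\mathcal R_r(p_1,\dots,p_r)=\det[K(p_i,p_j)]$ for a scalar kernel $K$. It is \emph{Pfaffian} if $\mathcal R_r(p_1,\dots,p_r)=\Pf[\mathbb K(p_i,p_j)]$ for a skew-symmetric $2\times2$ matrix kernel $\mathbb K$.

\subsection{Auxiliary Results}

For $a\in\T^k$ let $D_a=\diag(a_j)$ and $\Delta(a)=\prod_{i<j}|a_i-a_j|$. We write $a\bowtie b$ if the $2k$ points $a_i,b_j$ are distinct and the two families alternate around $\T$. Thus band sets correspond to configurations with $a\bowtie\bar a$. Let $\mathcal D$ be the diagonal subgroup of $U(k)$, and let
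\[
\mathcal C=\{a\in\T^k:\ 0<\arg a_1<\dots<\arg a_k<2\pi\}.
\]
All Haar measures have mass one. By Weyl's integration formula, $gD_ag^{-1}$ is Haar distributed if $g$ is Haar distributed and $a$ is independent of $g$ with density $\Delta(a)^2$ on $\mathcal C$.

For $a\bowtie b$ define positive numbers $\rho_i,\rho_j'$ and a Cauchy matrix by
\[
\rho_i^2=\frac{\prod_j|a_i-b_j|}{\prod_{l\ne i}|a_i-a_l|},\qquad
\rho_j'^{\,2}=\frac{\prod_i|a_i-b_j|}{\prod_{l\ne j}|b_j-b_l|},\qquad
C(a,b)=\Bigl[\frac{\rho_i\rho_j'}{a_i-b_j}\Bigr]_{i,j=1}^k .
\]
Let $R=I+(e^{\ii\tau}-1)ww^*$, where $w$ is uniform on the unit sphere of $\mathbb C^k$ and $\tau\in(0,2\pi)$ is independent of $w$, with density proportional to $\sin^{k-1}(\tau/2)$. The next lemma is a known type of computation (compare \cite{FR}); we prove it in the form that we need.

\begin{lemma}\label{lem:rank1}
The matrix $C(a,b)$ is unitary. If the $a_i$ are distinct, the spectrum $b\in\mathcal C$ of $RD_a$ has density
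\[
c_k\,\frac{\Delta(b)}{\Delta(a)}\,\mathbf 1(a\bowtie b),
\]
where $c_k$ depends only on $k$. Given $b$, the matrix $RD_a$ equals $sC(a,b)D_bC(a,b)^*s^*$ with $s$ Haar distributed in $\mathcal D$.
\end{lemma}

\begin{proof}
The phases of $w$ are uniform and independent of $(|w_i|^2)_i$, which is uniform on the simplex. They account for $s$, so we may take $w_i>0$. With $a_i=e^{\ii\phi_i}$ and $z=e^{\ii\phi}$,
\begin{equation}\label{sec}
\frac{\det(z-RD_a)}{\det(z-D_a)}=e^{\ii\tau/2}\Bigl(\cos\frac\tau2-\sin\frac\tau2\sum_iw_i^2\cot\frac{\phi-\phi_i}2\Bigr).
\end{equation}
There is one zero between any two consecutive poles. So we can label the points so that $b_j=e^{\ii\psi_j}$ and $\phi_1<\psi_1<\phi_2<\dots<\psi_k<\phi_1+2\pi$. Determinants and residues give
\[
\tau=\sum_j(\psi_j-\phi_j),\qquad 2\sin(\tau/2)\,w_i^2=\rho_i^2 .
\]
Conversely, for any $b\bowtie a$ the partial fraction expansion of $\prod_j(z-b_j)/(z-a_j)$ has the form \eqref{sec}. Hence $(\tau,w)\mapsto b$ is a bijection.

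We have $\partial\rho_i^2/\partial\psi_j=\frac12\rho_i^2\cot\frac{\psi_j-\phi_i}2$, and the trigonometric Cauchy determinant gives
\[
\Bigl|\det\Bigl[\tfrac12\cot\frac{\psi_j-\phi_i}2\Bigr]\Bigr|=\Bigl|\cos\frac\tau2\Bigr|\,\frac{\Delta(a)\Delta(b)}{\prod_{i,j}|a_i-b_j|}.
\]
Therefore $\prod_id(\rho_i^2)=|\cos\frac\tau2|\,\Delta(b)\Delta(a)^{-1}d\psi$. The same volume element equals $(2\sin\frac\tau2)^{k-1}|\cos\frac\tau2|\,d\tau$ times Lebesgue measure on the simplex. This proves the density.

An eigenvector $\mathbf x$ for $b_j$ has $(D_a-b_j)\mathbf x$ parallel to $w$, so it is parallel to the $j$th column of $C(a,b)$. Differentiating \eqref{sec} at $\psi_j$ gives $\sum_i\rho_i^2|a_i-b_j|^{-2}=\rho_j'^{\,-2}$. The columns are thus orthonormal eigenvectors of $RD_a$.
\end{proof}

For $\delta>0$ let $p_\delta$ be a continuous, conjugation invariant probability density on $U(k)$, supported in $\|g-I\|\le\delta$.

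\begin{lemma}\label{lem:glue}
Let $h$ be bounded and measurable on $\mathcal C\times\mathcal C\times U(k)$. Suppose that, for almost every $b$, it is continuous at all points $(b,b,t)$ with $t\in\mathcal D$. Then
\[
\lim_{\delta\to0}\iiint h(a,b,g)\,p_\delta(gD_ag^{-1}D_b^{-1})\,\Delta(a)\Delta(b)\,da\,db\,dg=\int_{\mathcal C}\int_{\mathcal D}h(b,b,t)\,dt\,db .
\]
\end{lemma}

\begin{proof}
Let $I_\delta(b)$ be the integral over $(a,g)$. By Weyl's formula, $p_\delta(gD_ag^{-1}D_b^{-1})\Delta(a)^2\,da\,dg$ is a probability measure. It is invariant under $g\mapsto gt$ for $t\in\mathcal D$, and its support shrinks to $\{b\}\times\mathcal D$. Hence $I_\delta(b)\to\int h(b,b,t)\,dt$ almost everywhere. The Cauchy--Schwarz inequality and Weyl's formula in the variable $b$ give
\[
\int|I_\delta(b)|^2db\le\|h\|_\infty^2\iiint p_\delta(gD_ag^{-1}D_b^{-1})\,\Delta(b)^2\,da\,db\,dg\le\|h\|_\infty^2 .
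\]
So the functions $I_\delta$ are uniformly integrable, and the claim follows.
\end{proof}

For a band set we write $C=C(a,\bar a)$. Then $\rho'=\rho$, and
\begin{equation}\label{disp}
C^*=-C,\qquad D_aC-CD_a^{-1}=\rho\rho^T .
\end{equation}
For $t\in\mathcal D$ we put
\begin{equation}\label{UV}
U=tC,\qquad V=D_a^{-1}tC .
\end{equation}
We call $(a,t)$ \emph{generic} if the $2k$ eigenvalues of $U^2$ and $V^2$ are distinct.

\begin{lemma}\label{lem:gen}
For every band set of order $k\ge1$, the pair $(a,t)$ is generic for almost every $t\in\mathcal D$.
\end{lemma}

\begin{proof}
The discriminant of $\det(z-U^2)\det(z-V^2)$ is a polynomial in $t_1,\dots,t_k$. It suffices to find one complex point where it is nonzero. The leading principal minors $M_0=1,M_1,\dots,M_k$ of the Cauchy matrix $C$ are nonzero. Take $t_j=\delta^j$ and let $\delta\to0$. The $r$th elementary symmetric function of the eigenvalues of $U$ is $t_1\cdots t_r(M_r+O(\delta))$. So the eigenvalues of $U$ are asymptotic to $t_jM_j/M_{j-1}$, and likewise those of $V$ to $\bar a_jt_jM_j/M_{j-1}$. Since $a_j^2\ne1$, their squares are distinct for small $\delta$.
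\end{proof}

We also need three published results. The first is the pure jump case of \cite[Theorem 1.13]{DIK1}, with the uniformity stated in Remark 1.6 there.

\begin{theorem}[Deift--Its--Krasovsky]\label{th:DIK}
Let $0<\theta_1<\dots<\theta_m<2\pi$ and $z_j=e^{\ii\theta_j}$. Let $\operatorname{Re}\beta_j=\pm\frac12$ and $\ell=\sum_j\beta_j\in\mathbb Z$. Let $w$ be a nonzero step function whose only jumps are $w(\theta_j+)=e^{-2\pi\ii\beta_j}w(\theta_j-)$. Then, with $G$ the Barnes function,
\[
D_n(z^\ell w)=\bigl((-1)^\ell w(0)\bigr)^n\sum_{\beta}\prod_je^{\ii n\theta_j\beta_j}n^{-\beta_j^2}G(1+\beta_j)G(1-\beta_j)\prod_{j<l}|z_j-z_l|^{2\beta_j\beta_l}\,(1+o(1)).
\]
The sum is over all vectors $\beta$ with the given imaginary parts, with real parts $\pm\frac12$, and with sum $\ell$. The errors are uniform for bounded imaginary parts.
\end{theorem}

\begin{theorem}[Baxter \cite{Baxter}]\label{th:Bax}
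Let $h>0$ be smooth and even. Write $h=h_0|h_+|^2$, with $h_0>0$ constant, $h_+$ outer, and $h_+(0)=1$. Then the matrices $T_N(h)^{-1}$ are uniformly bounded in the $\ell^1$ operator norm. Consequently, each fixed column converges in $\ell^1$ to the same column of the infinite matrix $T(h)^{-1}=h_0^{-1}T(1/h_+)T(1/h_+)^T$.
\end{theorem}

\begin{theorem}[Borodin--Rains {\cite[Section 1]{BR}}]\label{th:BR}
Let $L$ be a skew-symmetric matrix with $2\times2$ blocks indexed by a finite set. Let $J$ be block diagonal with blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Then $\sum_X\Pf L_X=\Pf(J+L)$, where $X$ runs over all subsets. If this number is nonzero, then for every subset $X_0$
\[
\sum_{X\supseteq X_0}\Pf L_X=\Pf(J+L)\,\Pf\bigl(J+(J+L)^{-1}\bigr)_{X_0}.
\]
\end{theorem}

\section{Local Eigenstructure of Flipped Toeplitz Matrices}\label{sec:main}

Subsection \ref{ssec:det} is deterministic. Subsection \ref{ssec:k} treats uniform band sets, and Subsections \ref{ssec:pf} and \ref{ssec:lim} treat telegraph band sets.

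\subsection{Reduction to a Cauchy Matrix}\label{ssec:det}

\begin{theorem}\label{th:red}
Let $f$ be admissible for a band set of order $k\ge1$. There are real numbers $\xi(a_i)$, independent of $n$, and real numbers $\zeta_n$, depending only on $n$, $\lambda_0$ and the type of $f$, with the following property. Put
\[
t_n=\diag\bigl(a_i^ne^{\ii\zeta_n+\ii\xi(a_i)}\bigr).
\]
If $t_n\to t$ along a subsequence and $(a,t)$ is generic, then $\X_n(f)\to\X(\spec tC)$ along that subsequence.
\end{theorem}

\begin{proof}
List all the endpoints as $0<\theta_1<\dots<\theta_{2k}<2\pi$ and put $z_j=e^{\ii\theta_j}$. Let $\eta_j=1$ at initial points and $\eta_j=-1$ at terminal points. For $t\in\mathcal D$, attach to $z_j$ the number $\tau_j=t_i$ if $z_j=a_i$, and $\tau_j=\bar t_i$ if $z_j=\bar a_i$. Define
\[
\Sigma_\ell(t)=\sum_{\substack{\Gamma\subseteq\{1,\dots,2k\}\\|\Gamma|=k+\ell}}\ \prod_{j\in\Gamma}\tau_j\prod_{j\in\Gamma,\ l\notin\Gamma}|z_j-z_l|^{-1}.
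\]
This sum is real, because reflecting $\Gamma$ conjugates its term.

In case (S) put $\lambda(x)=\lambda_0+x/n$. In case (J) write $\lambda/(1-\lambda)=e^{2\pi\gamma}$, and define $\lambda(x)$ by $\gamma=\gamma_0+x/(2\log n)$, where $\gamma_0$ corresponds to $\lambda_0$. In both cases $L_n(\lambda(x)-\lambda_0)=x+o(1)$. All errors below are uniform for bounded $x$.

\medskip\noindent\emph{Step 1: determinants.} We claim that, for $d,\ell\in\{0,1\}$,
\begin{equation}\label{asym}
D_{n-d}\bigl(z^\ell(f-\lambda(x))\bigr)=(-1)^{(n-d)\ell}\,\Theta_{n,d}(x)\bigl(\Sigma_\ell(e^{\ii x}D_a^{-d}t_n)+o(1)\bigr),
\end{equation}
where $\Theta_{n,d}$ is real, continuous, nonvanishing and independent of $\ell$. We also claim that
\begin{equation}\label{prod}
\Bigl|\frac{D_n(f-\lambda(x))}{\Theta_{n,0}(x)}\Bigr|=e^{l_n(x)+o(1)}\prod_{i=1}^n|s_n(x-x_{i,n})|.
\end{equation}
Here $l_n$ is affine and the $\lambda(x_{i,n})$ are the eigenvalues of $T_n(f)$. In case (S), $s_n(y)=y$. In case (J), $s_n(y)=\sinh(e_ny)/e_n$ with $e_n=\pi/(2\log n)$. We prove \eqref{asym} for $d=0$; the same computation at order $n-1$ gives $d=1$.

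\emph{Case (J).} Apply Theorem \ref{th:DIK} to $w=f-\lambda$, with $\beta_j=\sigma_j/2-\ii\eta_j\gamma$, $\sigma_j=\pm1$ and $\sum_j\sigma_j=2\ell$. Put
\[
\xi(z_j)=2\eta_j\arg\bigl(G(\tfrac32-\ii\gamma_0)G(\tfrac12+\ii\gamma_0)\bigr)-2\gamma_0\sum_{l\ne j}\eta_l\log|z_j-z_l|,
\qquad\varphi_j=n\theta_j+2\eta_j\gamma\log n+\xi(z_j).
\]
Note that $\xi(\bar z_j)=-\xi(z_j)$. Up to a factor $1+o(1)$, the part of each term that depends on $\sigma$ is
\[
\prod_je^{\ii\sigma_j\varphi_j/2}\prod_{j<l}|z_j-z_l|^{\sigma_j\sigma_l/2}.
\]
Take $\Gamma=\{j:\sigma_j=1\}$ and use $\sum_j\varphi_j=2\pi kn$. This gives \eqref{asym} with $\zeta_n=2\gamma_0\log n$. Up to a real factor independent of $x$, the function $\Theta_{n,0}$ equals $w(0)^ne^{n\gamma\sum\eta_j\theta_j}n^{2k\gamma^2}$.

The eigenvalues lie in $(0,1)$, and with $\gamma_i$ corresponding to $\lambda_i$,
\[
\lambda_i-\lambda=2\sqrt{\lambda_i(1-\lambda_i)\lambda(1-\lambda)}\,\sinh\pi(\gamma_i-\gamma),\qquad |w(0)|=\sqrt{\lambda(1-\lambda)}\,e^{\pm\pi\gamma}.
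\]
Since $\gamma^2\log n$ is affine in $x$ up to $o(1)$, \eqref{prod} follows.

\emph{Case (S).} We follow the classical computation behind Widom's formula for banded Toeplitz determinants. The zeros $\tilde z_j$ of $f-\lambda(x)$ have arguments $\theta_j+\eta_jx/n+O(n^{-2})$. Write $f-\lambda=\pm z^{-k}Qh$ with $Q=\prod_j(z-\tilde z_j)$. The function $h$ is positive, even, and smooth in $(\theta,\lambda)$.

Put $N=n+2k$ and $m=k-\ell$, and identify vectors with polynomials. Let $P_r=T_N(h)^{-1}z^r$, for the $2k$ indices $0\le r<m$ and $n+m\le r<N$. Consider the $N\times N$ matrix whose columns are these $P_r$, followed by $Q,zQ,\dots,z^{n-1}Q$. Reducing the $P_r$ modulo $Q$ shows that its determinant is $\det[P_r(\tilde z_j)]/\prod_{j<l}(\tilde z_l-\tilde z_j)$. Multiplication by $T_N(h)$ turns the first $2k$ columns into unit vectors. Hence
\[
D_n(z^{-m}Qh)=(-1)^{nm}D_N(h)\,\frac{\det[P_r(\tilde z_j)]}{\prod_{j<l}(\tilde z_l-\tilde z_j)} .
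\]

Let $h_0,h_+$ be the factors of $h$ at $\lambda=\lambda_0$. Changing $\lambda_0$ to $\lambda(x)$ changes $T_N(h)$ by $O(1/n)$ in the $\ell^1$ norm. So Theorem \ref{th:Bax} shows that, for fixed $r$, the function $h_0h_+P_r$ converges uniformly on $\T$ to a monic polynomial of degree $r$. Also $P_{N-1-r}(z)=z^{N-1}P_r(1/z)$. After unitriangular column operations, and up to $o(1)$, the columns of $h_0[P_r(\tilde z_j)]$ are
\[
\tilde z_j^{\,r}/h_+(z_j)\quad(0\le r<m),\qquad \tilde z_j^{\,n+r}/\overline{h_+(z_j)}\quad(m\le r<2k).
\]
By Laplace expansion, the quotient above is a positive constant times
\[
\sum_{|\Gamma|=k+\ell}\ \prod_{j\in\Gamma}\tilde z_j^{\,n}\frac{h_+(z_j)}{\overline{h_+(z_j)}}\prod_{j\in\Gamma,\ l\notin\Gamma}\frac{z_j}{z_j-z_l}+o(1).
\]
Now $z_j/(z_j-z_l)=e^{\ii\psi_{jl}}/|z_j-z_l|$, where $\psi_{jl}=\frac12(\theta_j-\theta_l-\pi\operatorname{sgn}(j-l))$ is antisymmetric in $j,l$. This gives \eqref{asym} with $\zeta_n=0$ and
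\[
\xi(z_j)=2\arg h_+(z_j)+\sum_{l\ne j}\psi_{jl},
\]
which is again odd under reflection. The function $\Theta_{n,0}$ is a real multiple of $D_N(h)$. The second derivative of $\log D_N(h)$ in $\lambda$ is $O(N)$, so $\log D_N(h)$ is affine in $x$ up to $O(1/n)$. This proves \eqref{prod}.

\medskip\noindent\emph{Step 2: the sums as determinants.} Let $\Sigma_*=(\det t)^{-1}\prod_{i,j}|a_i-\bar a_j|^{-1}$ be the term in which $\Gamma$ consists of the terminal points. Any other $\Gamma$ arises by adding the points $a_i$, $i\in I_1$, and removing the points $\bar a_j$, $j\in I_2$, with $|I_1|=|I_2|+\ell$. Its term is
\[
\Sigma_*\prod_{i\in I_1}t_i\rho_i^2\prod_{j\in I_2}t_j\rho_j^2\ \frac{\Delta(a_{I_1})^2\Delta(\bar a_{I_2})^2}{\prod_{i\in I_1,\,j\in I_2}|a_i-\bar a_j|^2}.
\]
By Cauchy's formula, the positive factor is the squared modulus of the minor of $C$ on $I_1\times I_2$. When $\ell=1$, this minor is bordered by the column $\rho$. Apply the Cauchy--Binet formula to the principal minors in $\det(I+tCtC^*+y\,t\rho\rho^T)$, compare powers of $y$, and use $C^*=-C$. We obtain
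\begin{equation}\label{sig}
\Sigma_0(t)=\Sigma_*\det\bigl(I-(tC)^2\bigr),\qquad \Sigma_1(t)=\Sigma_*\,\rho^T\adj\bigl(I-(tC)^2\bigr)t\rho .
\end{equation}

\noindent\emph{Step 3: the eigenvalues.} Along the subsequence, $D_n(f-\lambda(x))/\Theta_{n,0}(x)$ converges locally uniformly to the real function $\Phi(x)=\Sigma_0(e^{\ii x}t)$. By \eqref{sig} and genericity, the zeros of $\Phi$ are simple, and they are the abscissae of $\X(\spec U)$. So the $x_{i,n}$ accumulate only at these zeros, and each zero $x_*$ attracts at least one of them.

Suppose that two of them tend to $x_*$ along a further subsequence. The function $\log|s_n|$ is concave on each half-line. Removing those two factors from \eqref{prod} shows that $\log|\Phi(x)|-2\log(x-x_*)$ is concave on some interval $(x_*,x_*+\delta)$. But it tends to $+\infty$ as $x\downarrow x_*$, which is impossible. Thus exactly one eigenvalue $\lambda$ corresponds to $x_*$.

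\medskip\noindent\emph{Step 4: the signs.} Absorb $e^{\ii x_*}$ into $t$, so that $U\mathbf x=\ve\mathbf x$ for some $\mathbf x\ne0$ and $\ve=\pm1$. By genericity, $I-V^2$ is invertible, so $D_{n-1}(f-\lambda)\ne0$ for large $n$. The adjugate of $T_n(f)-\lambda I$ is then a nonzero multiple of $\mathbf v\mathbf v^T$, where $\mathbf v$ is the eigenvector. The sign carried by $\lambda$ is the ratio of the $(n,1)$ and $(1,1)$ entries of this adjugate. By \eqref{asym} and \eqref{sig}, the ratio is
\[
(-1)^{n-1}\frac{D_{n-1}(z(f-\lambda))}{D_{n-1}(f-\lambda)}\ \longrightarrow\ \rho^T(I-V^2)^{-1}D_a^{-1}t\rho .
\]
On the other hand, $V\mathbf x=\ve D_a^{-1}\mathbf x$, and \eqref{disp} gives
\[
V^2\mathbf x=\ve D_a^{-1}t\,(D_aC-\rho\rho^T)\mathbf x=\mathbf x-\ve(\rho^T\mathbf x)D_a^{-1}t\rho .
\]
Hence $\mathbf x=\ve(\rho^T\mathbf x)(I-V^2)^{-1}D_a^{-1}t\rho$. It follows that $\rho^T\mathbf x\neq0$ and that the limit above equals $\ve$.
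\end{proof}

\begin{corollary}\label{cor:red}
Let $E$ be a random band set of order $k\ge1$ such that $a$ has a density, and let $f$ be admissible for $E$. Then $\X_n(f)$ converges in distribution to $\X(\spec tC)$, where $t$ is Haar distributed in $\mathcal D$ and independent of $a$.
\end{corollary}

\begin{proof}
Let $\phi$ be bounded and continuous, and let $m\in\mathbb Z^k\setminus\{0\}$. Up to a unimodular factor, $\mathbb E[\phi(a)\prod_i(t_n)_{ii}^{m_i}]$ is the Fourier coefficient of index $-nm$ of a fixed integrable function on $\T^k$. It tends to zero by the Riemann--Lebesgue lemma. So $(a,t_n)\to(a,t)$ in distribution.

Let $g(a,t)$ be the least distance between two of the $2k$ eigenvalues of $U^2$ and $V^2$. It is continuous, and almost surely positive by Lemma \ref{lem:gen}. Fix $f$ and $\delta>0$. By Theorem \ref{th:red} and the compactness of $\mathcal D$, the distance between $\X_n(f)$ and $\X(\spec t_nC)$ tends to zero along those $n$ for which $g(a,t_n)\ge\delta$. Letting $\delta\to0$ shows that this distance tends to zero in probability. The continuous mapping theorem concludes the proof.
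\end{proof}

\subsection{A Fixed Number of Crossings}\label{ssec:k}

\begin{theorem}\label{th:k}
Let $E$ be a uniform band set of order $k\ge1$, and let $t\in\mathcal D$ be Haar distributed and independent of $E$. The spectra $u,v\in\T^k$ of the matrices \eqref{UV}, listed in random order, have joint density
\begin{equation}\label{dens}
\frac{2^{k-1}}{k!}\prod_{i<j}\Bigl|\frac{u_i-u_j}{u_i+u_j}\Bigr|\,\Bigl|\frac{v_i-v_j}{v_i+v_j}\Bigr|\ \mathbf 1(u^2\bowtie v^2),
\end{equation}
where $u^2=(u_1^2,\dots,u_k^2)$. If $f$ is admissible for $E$, then $\X_n(f)\to\X(u)$ in distribution as $n\to\infty$.
\end{theorem}

\begin{proof}
By Corollary \ref{cor:red}, only \eqref{dens} needs proof. Within this proof, let $U,V$ be independent Haar unitary matrices, and let $R$ be as in Lemma \ref{lem:rank1}, independent of both. Then $Z=UV^{-1}$ and $U$ are also independent Haar matrices, and
\begin{equation}\label{klein}
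U^2V^{-2}=UZU^{-1}Z .
\end{equation}
Let $H$ be a continuous function of two unordered spectra. Assume that it has compact support in the open set where the $2k$ numbers $u_i^2,v_j^2$ are distinct. We compute in two ways the limit, as $\delta\to0$, of
\[
M_\delta=\mathbb E\bigl[H(\spec U,\spec V)\,p_\delta(U^2V^{-2}R^{-1})\bigr].
\]

\emph{First computation.} By simultaneous conjugation we may take $Z=D_a$, where $a$ has density $\Delta(a)^2$ on $\mathcal C$. By \eqref{klein}, the argument of $p_\delta$ is $UD_aU^{-1}(RD_{\bar a})^{-1}$. By Lemma \ref{lem:rank1}, $RD_{\bar a}=WD_bW^*$ with $W=sC(\bar a,b)$, and $(a,b)$ has density $c_k\Delta(a)\Delta(b)\mathbf 1(\bar a\bowtie b)$. Write $U=Wg$, where $g$ is again an independent Haar matrix. The weight becomes $p_\delta(gD_ag^{-1}D_b^{-1})$.

Apply Lemma \ref{lem:glue}, taking for $h$ the product of $\mathbf 1(\bar a\bowtie b)$ and the average of $H$ over $s$. In the limit we have $b=a$ and $a\bowtie\bar a$. Moreover $U=sC(\bar a,a)t$ and $V=D_a^{-1}U$, with $s,t$ Haar distributed in $\mathcal D$. Since $C(\bar a,a)=-D_aCD_a^{-1}$, a diagonal conjugation turns this pair into $(-stC,\,-D_a^{-1}stC)$. Hence
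\begin{equation}\label{first}
M_\delta\to c_k\int_{\mathcal C}\int_{\mathcal D}\mathbf 1(a\bowtie\bar a)\,H(\spec tC,\spec D_a^{-1}tC)\,dt\,da .
\end{equation}

\emph{Second computation.} Condition instead on the spectra $u,v$, which have density $\Delta(u)^2\Delta(v)^2$ on $\mathcal C^2$. We may take $V=D_v$. Lemma \ref{lem:rank1}, applied to $RD_{v^2}$, shows that the conditional mean of the weight is
\[
c_k\iint\frac{\mathbf 1(v^2\bowtie b)}{\Delta(v^2)\Delta(b)}\ p_\delta(gD_{u^2}g^{-1}D_b^{-1})\,\Delta(b)^2\,db\,dg .
\]
The measure $p_\delta(\cdot)\Delta(b)^2\,db\,dg$ has mass one, and it concentrates where $b$ is close to $u^2$ as an unordered set. So the integral converges uniformly on the support of $H$, and
\begin{equation}\label{second}
M_\delta\to c_k\int_{\mathcal C^2}H(u,v)\,\frac{\Delta(u)^2\Delta(v)^2}{\Delta(u^2)\Delta(v^2)}\,\mathbf 1(u^2\bowtie v^2)\,du\,dv .
\end{equation}

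The set $\{a\in\mathcal C:a\bowtie\bar a\}$ has measure $2^{1-k}/k!$, and its normalized measure is the law of a uniform band set. Comparing \eqref{first} with \eqref{second} proves \eqref{dens} on the open set considered. That set has probability one by Lemma \ref{lem:gen}.
\end{proof}

The constraint in \eqref{dens} involves $u$ only through $u^2$. This gives the exact replacement of the alternating sign rule.

\begin{corollary}
In Theorem \ref{th:k}, the limit has exactly $k$ points $(x_j,\ve_j)$ with $0\le x_1<\dots<x_k<\pi$. Given the $x_j$, the probability of the sign pattern $(\ve_1,\dots,\ve_k)$ is proportional to
\[
\prod_{i<j}\Bigl(\tan\frac{x_j-x_i}2\Bigr)^{\ve_i\ve_j}.
\]
In particular, each of the $2^k$ patterns has positive probability.
\end{corollary}

\begin{proof}
Substitute $u_j=\ve_je^{-\ii x_j}$ in \eqref{dens}.
\end{proof}

\subsection{Telegraph Band Sets}\label{ssec:pf}

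Recall that $\mu=4q(1-q)$. Define real functions $A,S_\kappa,F_\kappa$ by
\[
A(\alpha)=\frac1{2\pi}\tan\frac\alpha2,\qquad
S_\kappa(\alpha)+\ii F_\kappa(\alpha)=\frac\mu\pi\sum_{l=1,3,5,\dots}\frac{4\kappa^2}{l^2+4\kappa^2}\,e^{\ii l\alpha}.
\]

\begin{theorem}\label{th:pf}
Let $f$ be admissible for a telegraph band set with parameters $\kappa,q$. As $n\to\infty$, the process $\X_n(f)$ converges in distribution to $\X^\kappa=\X((e^{-\ii\alpha_j})_j)$. Here $\{\alpha_j\}$ is the Pfaffian point process on $\R/2\pi\mathbb Z$ whose kernel, with respect to $d\alpha$, is
\begin{equation}\label{Kk}
\mathbb K_\kappa(\alpha,\alpha')=\begin{pmatrix}-F_\kappa&S_\kappa\\-S_\kappa&A-F_\kappa\end{pmatrix}(\alpha'-\alpha).
\end{equation}
\end{theorem}

\begin{proof}
Put $c=\kappa(1-2q)$ and $\nu=\mu\kappa^2$, so that $\kappa^2=c^2+\nu$. The conditioning event has probability $e^{-\pi\kappa}\cosh\pi\kappa$. After conditioning, a path with an even number $k$ of jumps has density
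\begin{equation}\label{path}
\frac{\nu^{k/2}\,e^{-c(|E|-\pi)}}{2\cosh\pi\kappa}.
\end{equation}
For $k=0$ there are no eigenvalues near $\lambda_0$. For $k\ge2$ Corollary \ref{cor:red} applies. It remains to identify the law of $\spec U$.

\medskip\noindent\emph{Step 1: the joint density.} Fix an even $k\ge2$, and write $u_j=e^{-\ii\alpha_j}$ and $v_j=e^{-\ii\omega_j}$. Since $\det U/\det V=\prod_ja_j$ and $\prod_j\bar a_j/a_j=e^{\ii|E|}$, we have
\[
|E|\equiv2\sum_j(\alpha_j-\omega_j)\pmod{2\pi}.
\]
Thus $|E|$ is a function of $(u,v)$, and the density of $(u,v)$ is proportional to \eqref{dens} times $e^{-c(|E|-\pi)}$.

Let $\sigma(\alpha)=e^{-c(2\alpha-\pi)}$ on $(0,\pi)$, extended by $\sigma(\alpha+\pi)=-\sigma(\alpha)$. We claim that this density is proportional to
\begin{equation}\label{pdp}
\Pf[A(\alpha_j-\alpha_i)]\ \det[\sigma(\alpha_i-\omega_j)]\ \Pf[A(\omega_j-\omega_i)].
\end{equation}
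By Schur's Pfaffian identity, $\Pf[\tan\frac{\alpha_j-\alpha_i}2]=\prod_{i<j}\tan\frac{\alpha_j-\alpha_i}2$. So the two Pfaffians supply the products in \eqref{dens}, up to sign. Both the sign of \eqref{pdp} and the modulus of the determinant are unchanged by permutations, and by adding $\pi$ to one variable. We may therefore assume that both families are increasing in $[0,\pi)$. The Pfaffians are then positive.

Remove the factors $e^{-2c(\alpha_i-\omega_j)}$ from the determinant. The remaining entries are $e^{\pi c}$ where $\alpha_i>\omega_j$, and $-e^{-\pi c}$ elsewhere. If the families do not alternate, two rows or two columns coincide. If they alternate, this matrix has determinant $e^{\pm\pi c}(2\cosh\pi c)^{k-1}$, with the upper sign when $\omega_1<\alpha_1$. In both cases
\[
\det[\sigma(\alpha_i-\omega_j)]=(2\cosh\pi c)^{k-1}e^{-c(|E|-\pi)},
\]
which proves the claim.

\medskip\noindent\emph{Step 2: integrating out $\omega$.} We argue as in de Bruijn's integration formula. Expand the last Pfaffian of \eqref{pdp} into pairings, and expand the determinant along the paired columns. The integral over $\omega$ becomes a constant times the Pfaffian of the matrix with entries
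\[
\iint\bigl(\sigma(\alpha_i-\omega)\sigma(\alpha_j-\omega')-\sigma(\alpha_i-\omega')\sigma(\alpha_j-\omega)\bigr)A(\omega'-\omega)\,d\omega\,d\omega'.
\]
These integrals converge absolutely. Indeed, $\sigma$ has bounded variation, so for $\omega'=\omega+\pi+y$ the bracket has norm $O(|y|)$ in $L^1(d\omega)$.

Let $A_N$ be the Fej\'er means of the series $\frac1\pi\sum_{l\ge1}(-1)^{l-1}\sin l\alpha$. They converge to $A$ locally uniformly away from $\pi$, and $|A_N(\alpha)|\le1/|\cos\frac\alpha2|$. The Fourier coefficients of $\sigma$ vanish for even $l$, and are proportional to $(2c+\ii l)^{-1}$ for odd $l$. Replace $A$ by $A_N$ and let $N\to\infty$. The entries are seen to be a constant multiple of $B(\alpha_j-\alpha_i)$, where
\[
B(\alpha)=\frac1\pi\sum_{l=1,3,5,\dots}\frac{4\nu}{l^2+4c^2}\sin l\alpha .
\]
Given $k$, the density of $\alpha$ is therefore proportional to
\begin{equation}\label{W}
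W_k(\alpha)=\Pf[A(\alpha_j-\alpha_i)]\,\Pf[B(\alpha_j-\alpha_i)].
\end{equation}
We put $W_0=1$, and $W_k=0$ for odd $k$.

\medskip\noindent\emph{Step 3: summing over $k$.} Let $B_N$ be the partial sums of $B$, and define $W_{k,N}$ by \eqref{W} with $A_N,B_N$ in place of $A,B$. Let $\hat A_l/\pi$ and $\hat B_l/\pi$ be the sine coefficients of $A_N$ and $B_N$. The function $W_{k,N}$ is a trigonometric polynomial of degree at most $2N$ in each variable. It vanishes when two variables coincide, and it vanishes identically for $k>2N$. So its integrals equal its Riemann sums on $M>4N$ equispaced points.

Apply Theorem \ref{th:BR} on these points, with
\[
L(\alpha,\alpha')=\frac{2\pi}M\diag\bigl(A_N(\alpha'-\alpha),\,-B_N(\alpha'-\alpha)\bigr).
\]
For $|X|=k$ we have $\Pf L_X=(2\pi/M)^kW_{k,N}$. On the Fourier mode $e^{\ii l\alpha}$ with $l>0$,
\[
J+L=\begin{pmatrix}\ii\hat A_l&1\\-1&-\ii\hat B_l\end{pmatrix},\qquad
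J+(J+L)^{-1}=\frac1{1+\hat A_l\hat B_l}\begin{pmatrix}-\ii\hat B_l&\hat A_l\hat B_l\\-\hat A_l\hat B_l&\ii\hat A_l\end{pmatrix}.
\]
Negative modes give the complex conjugates, and the second matrix vanishes on the zero mode. Let $\mathbb K^{(N)}$ be the convolution kernel with these multipliers. Since $M$ is arbitrary, we obtain, at all points $\alpha_1,\dots,\alpha_r$,
\begin{equation}\label{gc}
\Xi_N:=\sum_k\frac1{k!}\int W_{k,N}=\prod_{l\ge1}(1+\hat A_l\hat B_l),\qquad
\sum_{k\ge r}\int\frac{W_{k,N}}{(k-r)!}\,d\alpha_{r+1}\cdots d\alpha_k=\Xi_N\Pf[\mathbb K^{(N)}(\alpha_i,\alpha_j)].
\end{equation}
As $N\to\infty$, the kernel $\mathbb K^{(N)}$ tends to \eqref{Kk} wherever $\alpha'-\alpha\ne\pi$, and
\[
\Xi_N\to\Xi=\prod_{l=1,3,\dots}\frac{l^2+4\kappa^2}{l^2+4c^2}=\frac{\cosh\pi\kappa}{\cosh\pi c}.
\]

To pass to the limit in the sums, consider one pairing in $\Pf[A_N]$, say $(1,2),(3,4),\dots$. Put $d_s=|\cos\frac{\alpha_{2s}-\alpha_{2s-1}}2|$. The functions $B_N$ are uniformly H\"older continuous of order $\frac12$, and $B_N(\alpha+\pi)=-B_N(\alpha)$. So adding row $2s-1$ to row $2s$ of $[B_N(\alpha_j-\alpha_i)]$ leaves entries of size $O(d_s^{1/2})$. Hadamard's inequality gives
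\[
|\Pf[B_N]|\le C_1^k\,k^{k/4}\prod_sd_s^{1/4},
\]
while the pairing contributes at most $\prod_sd_s^{-1}$. Hence $|W_{k,N}|$ is dominated, uniformly in $N$, by a function of integral at most $C_2^kk^{k/4}(k-1)!!$. These bounds are summable against $1/(k-r)!$. By dominated convergence, \eqref{gc} holds almost everywhere with $W_k$, $\Xi$ and $\mathbb K_\kappa$.

\medskip\noindent\emph{Step 4: the law of $k$.} Fix $c$ and let $\nu$ vary. By \eqref{path}, the product $\Pr(k)\cosh\pi\kappa$ is a multiple of $\nu^{k/2}$. The same is true of $\frac{\cosh\pi c}{k!}\int W_k$. Both families sum to $\cosh\pi\sqrt{c^2+\nu}$, so they agree term by term. Thus $\Pr(k)=\int W_k/(k!\,\Xi)$. The limit of \eqref{gc} now says that the correlation functions are the Pfaffians of \eqref{Kk}.
\end{proof}

\subsection{The Limit of Many Crossings}\label{ssec:lim}

We now reach the main result. The functions $K,S,F$ are those of \eqref{K}. Note that $S(y)=\frac\mu4e^{-|y|}$.

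\begin{theorem}\label{th:main}
Fix $q\in(0,1)$, and let $f$ be admissible for a telegraph band set with parameters $\kappa,q$. Let first $n\to\infty$ and then $\kappa\to\infty$. The process
\[
\{(2\kappa L_n(\lambda_j-\lambda_0),\ \ve_j):\ j=1,\dots,n\}
\]
converges in distribution to the Pfaffian process on $\R\times\{\pm1\}$ with kernel
\begin{equation}\label{Kinf}
\mathbb K\bigl((y,\ve),(y',\ve')\bigr)=\begin{pmatrix}-F(y'-y)&S(y'-y)\\[1mm]-S(y'-y)&-F(y'-y)+\dfrac{\mathbf 1(\ve\ne\ve')}{\pi(y'-y)}\end{pmatrix}.
\end{equation}
The points carrying either one of the two signs form the determinantal process with kernel $K(y'-y)$.
\end{theorem}

\begin{proof}
By Theorem \ref{th:pf}, we must study $\X^\kappa$ in the variable $y=2\kappa x$. The point $(y,1)$ corresponds to $\alpha=y/(2\kappa)$, and $(y,-1)$ corresponds to $\alpha=\pi+y/(2\kappa)$. On a fixed window this correspondence is injective for large $\kappa$. The rescaled kernel is $\mathbb K_\kappa/(2\kappa)$, and multiplying it by $\ve\ve'$ does not change its Pfaffians.

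The functions $S_\kappa$ and $F_\kappa$ change sign under a shift by $\pi$. After rescaling they are Riemann sums for $S$ and $F$, with nodes $p=l/(2\kappa)$. Also,
\[
\frac1{2\kappa}A\Bigl(\frac y{2\kappa}\Bigr)\to0,\qquad-\frac1{2\kappa}A\Bigl(\pi+\frac y{2\kappa}\Bigr)\to\frac1{\pi y}.
\]
So the kernel converges to \eqref{Kinf}, locally uniformly outside the set where $y=y'$ and $\ve\ne\ve'$.

For points of one sign in a fixed window, the kernel is uniformly bounded. Hadamard's inequality then gives $\mathcal R_r\le C_1^rr^{r/2}$. Hence the number of points of each sign, and therefore the total number, has uniformly bounded exponential moments. The processes are tight. Along any convergent subsequence the factorial moment measures converge, and they determine the limit law.

From $|\sin py|\le|py|^{1/2}$, the rescaled $F_\kappa$ is $O(|y|^{1/2})$ uniformly for $\kappa\ge1$. So $\mathcal R_2=O(|y'-y|^{-1/2})$ on the window, uniformly for large $\kappa$. It follows that no subsequential limit has two points with the same abscissa. Its factorial moment measures are therefore given by the Pfaffians of \eqref{Kinf}, and convergence follows.

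Finally, let $P=(2\ii)^{-1/2}\left(\begin{smallmatrix}1&-\ii\\1&\ii\end{smallmatrix}\right)$, which has determinant one. For $\ve=\ve'$,
\[
P\,\mathbb K\,P^T=\begin{pmatrix}0&K(y'-y)\\-K(y-y')&0\end{pmatrix}.
\]
The Pfaffians thus reduce to $\det[K(y_j-y_i)]$.
\end{proof}

\begin{corollary}\label{cor:pair}
The limit in Theorem \ref{th:main} has the following properties.
\begin{enumerate}
\item Each sign has intensity $\mu/4$. The pair correlation at distance $y$ is
\[
\mathcal R_2^{\ve\ve'}(y)=\frac{\mu^2}{16}-|K(y)|^2+\mathbf 1(\ve\ne\ve')\,\frac{F(y)}{\pi y}.
\]
\item As $y\to0$, we have $\mathcal R_2^{++}(y)\sim\frac{\mu^2}8|y|$ and $\mathcal R_2^{+-}(y)\sim\frac\mu{2\pi^2}\log\frac1{|y|}$.
\item The process without its signs is not Poisson. The points of one sign are not semi-Poisson.
\item Let $N_\pm$ count the points with sign $\pm$ in $[0,L]$. As $L\to\infty$,
\[
\Var N_\pm\sim\frac\mu4\Bigl(1-\frac\mu2\Big)L,\qquad\Var(N_+-N_-)=\frac{2\mu}{\pi^2}\log L+O(1).
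\]
\end{enumerate}
\end{corollary}

\begin{proof}
Item 1 is the expansion of Pfaffians of orders $2$ and $4$. From \eqref{K},
\[
F(y)\sim\frac\mu{2\pi}\,y\log\frac1{|y|}\quad(y\to0),\qquad F(y)=\frac\mu{2\pi y}+O(y^{-2})\quad(y\to\infty).
\]
The first relation gives item 2. In particular, the pair correlation of the unsigned process is unbounded, so that process is not Poisson. By the second relation, $\mathcal R_2^{++}$ approaches its limit like $y^{-2}$, whereas the semi-Poisson pair correlation approaches its limit exponentially fast. This proves item 3.

By item 1 and Parseval's identity,
\[
\frac{\Var N_\pm}L\to\frac\mu4-\int_\R|K|^2=\frac\mu4-\frac{\mu^2}8.
\]
Since $\int_0^\infty F(y)\,dy/y=\pi\mu/8$, we also have
\[
\Var(N_+-N_-)=\frac{\mu L}2-\frac4\pi\int_0^L(L-y)\frac{F(y)}y\,dy=\frac4\pi\int_0^\infty\min(y,L)\frac{F(y)}y\,dy .
\]
The behaviour of $F$ at infinity completes item 4.
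\end{proof}

Item 4 shows what remains of alternation. Each sign count fluctuates on the scale $\sqrt L$, but the two counts differ only on the scale $\sqrt{\log L}$.

\section{Examples}\label{sec:ex}

The following checks are exact computations; we report no simulations.

\begin{exmp}
For $k=1$, the configuration $\X(u)$ is an arithmetic progression of step $\pi$ with alternating signs. Take $f=\lambda_0+(\cos\theta-\cos\theta_1)/\sin\theta_1$. Then $a=e^{-\ii\theta_1}$, $C=\ii$ and $t_n=\ii e^{-\ii(n+1)\theta_1}$. For $\theta_1=j\pi/(n+1)$ we get $t_nC=(-1)^{j+1}$, which is the parity of the $j$th discrete sine vector.
\end{exmp}

\begin{exmp}
For a uniform band set of order $2$ we have $|C_{11}|=|C_{22}|=|\sin\frac{\theta_1-\theta_2}2|/\sin\frac{\theta_1+\theta_2}2$. Direct integration gives
\[
\mathbb E|\operatorname{tr}U|^2=2\,\mathbb E|C_{11}|^2=\frac2{\pi^2}\int_0^\pi\frac{s-\sin s}{\sin^2(s/2)}\,ds=\frac8{\pi^2}.
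\]
On the other hand, \eqref{W} with $c=0$ says that $\alpha=\alpha_2-\alpha_1$ has density proportional to $\tan\frac\alpha2\sum_{l\text{ odd}}l^{-2}\sin l\alpha$. The mean of $|\operatorname{tr}U|^2=4\cos^2\frac\alpha2$ under this density is $1/\sum_{l\text{ odd}}l^{-2}=8/\pi^2$, as it must be.
\end{exmp}

\begin{exmp}
Let $q=\frac12$ in Theorem \ref{th:main}, and measure distances $s>0$ in units of the mean spacing of one sign. The normalized pair correlation of that sign is
\[
1-e^{-8s}-\Bigl(\frac2\pi\int_0^\infty\frac{\sin4ps}{1+p^2}\,dp\Bigr)^2,
\]
whereas the semi-Poisson function is $1-e^{-4s}$. Both vanish linearly at $0$. For both processes, the ratio of the variance to the mean of the number of points in a long window tends to $\frac12$. These two common diagnostics therefore cannot tell the laws apart.
\end{exmp}

\section{Conclusions}\label{sec:end}

We have studied the eigenvalues of $T_n(f)$ and $H_n(f)$ at the scale of their spacing, as $n\to\infty$. The function $f$ is real and even, and is either an indicator or smooth with slope $\pm1$ at the level considered. Under these assumptions we have proved that
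\begin{itemize}
\item $k$ uniform crossings lead to the density \eqref{dens}, and to an explicit law for the signs;
\item telegraph crossings with equal end values lead to the Pfaffian kernel \eqref{Kk};
\item when the switching rate then tends to infinity, each sign forms the determinantal process with kernel \eqref{K}, and the sign imbalance has logarithmic variance.
\end{itemize}
Our argument uses the equal slopes and the law of the crossings in an essential way. It does not cover general slopes, other laws of the crossings, or complex $f$ with real Fourier coefficients. We conjecture that \eqref{Kinf} also describes the bulk of real symmetric Toeplitz matrices with independent Gaussian entries, with $q$ the fraction of eigenvalues above $\lambda_0$. If so, the Poisson and semi-Poisson descriptions of these real matrices in \cite{HM,Bog1} are only approximate.

\end{document}
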